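# GENERIC FINITE CONVERGENCE OF POLYNOMIAL RULES IN ANALYTIC CONVEX SEMI-INFINITE PROGRAMMING, WITH APPLICATIONS TO THE PERFORMANCE LIMIT OF BEAMFORMERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** As the filters of a broadband beamformer grow longer, its minimax error decreases to a performance limit. We study how this limit is reached, within a class of level-bounded convex semi-infinite programs that have analytic data and whose unknown is a polynomial in a parameter. After a generic perturbation from an explicit finite-dimensional family, the limit is attained exactly at a finite degree. For a scalar parameter and no perturbation, the gap at degree $n$ is either exponentially small or equal to $n^{-\alpha+o(1)}$ with $1\le\alpha<\infty$. Consequently, for an array with analytic data, linearly independent transfer functions and a positive performance limit, finite filters attain that limit for almost every error weight in an explicit family. The number of nonzero coefficients needed for exact optimality then stays bounded as the length grows.

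**Key words:** *convex semi-infinite programming, finite convergence, performance limit, sparse beamformer design*

**Mathematics Subject Classification:** *90C34, 90C31, 41A29, 32B20*

## 1 Introduction

Many semi-infinite programs in engineering come in hierarchies. The unknown is a function, it is represented by finitely many coefficients, and the designer must decide how many to use. Broadband beamformer design is a typical case. Each microphone is followed by an FIR filter, and the largest deviation from a desired response over a region of space and frequency is minimized [19]. The resulting programs can be solved by exchange methods [20].

Gao, Yiu and Wu [12] observed that these programs lack the strict convexity used in the analysis of such methods, and restored it by a small perturbation. Combining their algorithm with successive thinning [1], they found a plateau: in one example, about 45% of the coefficients could be removed with little change in the stopband error. Earlier, Feng, Yiu and Nordholm [10, 11] had studied the performance limit, which is the limit of the optimal error for long filters. Together these works raise a basic question. How many coefficients does an array need in order to reach its performance limit? To our knowledge, neither the rate of convergence nor the possibility of exact attainment has been determined.

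The same hierarchy appears in robust optimization under the name of polynomial decision rules [2, 4]. There, simple rules are known to be optimal under special structural assumptions; see, for example, [3]. Classical approximation theory suggests that convergence is usually slow, because the optimal decision is in general a nonsmooth, or even discontinuous, function of the parameter.

We show that for analytic data the typical behaviour is finite convergence. Under assumptions (i)–(iii) of Section 2, and for any number of parameters, a generic small perturbation makes a polynomial rule exactly optimal (Theorem 3.1). For one parameter we also classify the unperturbed problems. The gap is exponentially small if analytic rules reach the limiting value locally, and it follows a power law otherwise (Theorem 3.3).

The first theorem is analogous to Nie's generic finite convergence theorem for the Lasserre hierarchy [16]. Its proof uses generic linear perturbations, as in [9], and Minty's parametrization [15]. The second extends Bernstein's classical link between analyticity and geometric convergence [6] to convex set-valued targets. Its main step is an approximation result in the spirit of Greenberg [13].

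For beamformers with a positive limit, and under the assumptions of Section 4.1, we obtain an exact plateau for almost every error weight in an explicit family. No change of weight is needed if the only worst frequency is a band edge at which the narrowband error has nonzero slope. When the plateau arises in one of these ways, a stopband at distance $\Delta$ from a band edge other than the worst frequency costs only $O(\log^3(1/\Delta))$ nonzero coefficients.

Section 2 describes the problem and its perturbation. Section 3 proves the convergence theorems, Section 4 applies them to beamformers, and Section 5 gives examples.

## 2 Polynomial Rules and Their Perturbation

Let $\Omega=\bigcup_i X_i\times T_i$ be a finite union, and put $T=\bigcup_iT_i$. Consider

$$
\begin{cases}\min & z\\ \text{s.t.} & g(r,t,H(t))\le z\quad\text{for all }(r,t)\in\Omega,\end{cases}\tag{$P_n$}
$$

where $H:\mathbb R^p\to\mathbb R^d$ ranges over polynomials of degree at most $n$. Denote the optimal value by $v_n$. For $t\in T_i$, set

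$$
\varphi(t,h)=\max_{r\in X_i}g(r,t,h),\qquad E(t)=\min_h\varphi(t,h),\qquad v=\max_{t\in T}E(t).
$$

Let $S(t)$ be the set of minimizers of $\varphi(t,\cdot)$. Throughout we assume:

(i) The sets $X_i$ and $T_i$ are nonempty, compact and subanalytic. The $X_i$ lie in a common Euclidean space, and the $T_i\subset\mathbb R^p$ are convex and pairwise disjoint.

(ii) For some open $U\supset\Omega$, the function $g$ is real analytic on $U\times\mathbb R^d$, and $g(r,t,\cdot)$ is convex for each $(r,t)\in U$.

(iii) Every sublevel set of $\varphi$ in $T\times\mathbb R^d$ is bounded.

Neither strict convexity nor uniqueness of minimizers is assumed. The function $\varphi$ is Lipschitz on bounded sets, and $E$ is Lipschitz. Constants $c,C>0$ may change from line to line.

We perturb $g$ to $g+P$, where $P$ belongs to the finite-dimensional space

$$
\mathcal P=\{P_1(r)+\theta\cdot t+\theta'|t|^2:\ \deg P_1\le 2d+2,\ \theta\in\mathbb R^p,\ \theta'\in\mathbb R\}.
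$$

"Definable" will mean globally subanalytic. Our data are definable once $h$ is restricted to a ball, and by (iii) only a ball matters. We use the following standard facts [8].

**(D1)** First-order constructions preserve definability, and definable set-valued maps with nonempty values have definable selections. Closures and injective definable maps preserve dimension. The complement of a dense definable subset of a ball has smaller dimension than the ball.

**(D2)** A definable map on an open set is analytic off a closed nowhere dense set. A bounded definable function of one variable is analytic off a finite set and has convergent one-sided Puiseux expansions.

**(D3)** Let $\tau$ be a positive definable function on a nonempty closed definable set $Y$. There are a closed definable $Y'\subset Y$ of smaller dimension and $a\ge1$ such that, for all small $x>0$,

$$
\tau(u)\ge x^a\quad\text{whenever } u\in Y,\ |u|\le1/x,\ \operatorname{dist}(u,Y')\ge x .
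$$

To obtain (D3), choose $Y'$ so that $\tau$ is continuous on $Y\setminus Y'$. The minimum of $\tau$ over the displayed compact set is a positive definable function of $x$, so it is bounded below by a power of $x$.

**Proposition 2.1.** *There are polynomials $Q_n$ of degree at most $n$, uniformly bounded on a cube containing $T$, with $\varphi(t,Q_n(t))\le E(t)+C/n$ on $T$. In particular, $v\le v_n\le v+C/n$.*

*Proof.* For $s$ in the cube, choose definably a nearest point $s'\in T$ and $h(s)\in S(s')$. If $t\in T$, then $|t-s'|\le2|t-s|$, so $\varphi(t,h(s))\le E(t)+C|t-s|$.

Tensor products of Jackson kernels [6] give probability measures $J_n(t,ds)$ on the cube that are polynomial of degree at most $n$ in $t$ and satisfy $\int|t-s|\,J_n(t,ds)\le C/n$. Put $Q_n(t)=\int h(s)\,J_n(t,ds)$ and apply Jensen's inequality. The bound $v_n\ge v$ is immediate. □

For $0<\kappa\le1$, call the problem *$\kappa$-regular* if there are $t_0\in T$ and a polynomial $u$ of degree at most two, with coefficient norm at most $1/\kappa$, such that

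$$
\begin{aligned}
E(t)&\le v-\kappa|t-t_0|^2&&(t\in T),\\
\varphi(t,u(t))&\le v-\kappa|t-t_0|^2&&(t\in T,\ |t-t_0|\le\kappa).
\end{aligned}\tag{2.1}
$$

Call it *regular* if this holds for some $\kappa$.

**Lemma 2.2.** *A $\kappa$-regular problem has a polynomial rule $H$ of degree at most $C\kappa^{-9}$ with*

$$
\varphi(t,H(t))\le v-\tfrac{\kappa}{4}|t-t_0|^2\qquad(t\in T).\tag{2.2}
$$

*The constant $C$ is uniform over bounded sets of perturbations.*

*Proof.* Proposition 2.1 gives $Q$ of degree $O(\kappa^{-3})$ with $\varphi(t,Q(t))\le E(t)+\kappa^3/8$. Put

$$
\chi(t)=\min\{1,(2|t-t_0|/\kappa-1)_+\},\qquad H^\circ=u+\chi\,(Q-u).
$$

By (2.1) and convexity, $\varphi(t,H^\circ(t))\le v-\kappa|t-t_0|^2/2$ on $T$. In particular, $H^\circ$ is bounded on $T$ independently of $\kappa$.

By Markov's inequality, $R=\chi(Q-u)/|t-t_0|^2$ has Lipschitz constant $O(\kappa^{-8})$ on the cube. Jackson's theorem gives a polynomial $\tilde R$ of degree $O(\kappa^{-9})$ with $|R-\tilde R|\le c\kappa$, where $c$ is any prescribed constant. For small $c$, the polynomial $H=u+|t-t_0|^2\tilde R$ satisfies (2.2). □

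One case of regularity can be read off from the graph of $E$.

**Lemma 2.3.** *Let $p=1$. Suppose that the only maximizer of $E$ is an endpoint of a nondegenerate interval $T_i$, and that the one-sided derivative of $E$ there is nonzero. Then the problem is regular.*

*Proof.* We may take the maximizer to be the left endpoint $0$, with $E(t)\le v-2ct$ for small $t\ge0$. The first line of (2.1) follows for small $\kappa$.

Choose $h_s\in S(s)$ with $h_s\to h_0\in S(0)$ along a sequence $s\downarrow0$. For $0\le t\le s$, put $\lambda=t/s$ and $u(t)=(1-\lambda)h_0+\lambda h_s$. Convexity and the mean value theorem give

$$
g(r,t,u(t))\le(1-\lambda)g(r,0,h_0)+\lambda g(r,s,h_s)+t(1-\lambda)\big[g_t(r,\xi,h_0)-g_t(r,\xi',h_s)\big]
$$

with $\xi,\xi'\in[0,s]$. The bracket tends to zero uniformly as $s\to0$. For a sufficiently small $s$, therefore, $\varphi(t,u(t))\le v-ct$ on $[0,s]$. □

## 3 Convergence

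### 3.1 Finite convergence

**Theorem 3.1.** *Assume (i)–(iii), and let $\mathcal B$ be a closed ball in $\mathcal P$. There are constants $C,a$ and a nonempty closed definable set $\Sigma\subset\mathcal B$, with $\dim\Sigma<\dim\mathcal P$, such that for every $P\in\mathcal B\setminus\Sigma$:*

(1) *The problem with data $g+P$ is regular.*

(2) *Its values satisfy $v_n=v$ for all $n\ge C\operatorname{dist}(P,\Sigma)^{-a}$.*

In particular, the exceptional set is nowhere dense and has measure zero.

The difficulty is that the worst parameter may remain at a jump of $S(t)$ under every small perturbation. A polynomial rule must then pass smoothly through a suitable point of $S(t)$. The next lemma identifies that point.

**Lemma 3.2.** *Let $\bar t\in T_i$.*

(1) *There are $m\le d+1$ points $r_j\in X_i$ and weights $\mu_j>0$ of sum one with the following properties. For every $h\in S(\bar t)$, we have $g(r_j,\bar t,h)=E(\bar t)$, and the vectors $\nabla_hg(r_j,\bar t,h)$ are affinely independent with $\mu$-average zero.*

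(2) *Fix such points and weights, and put $q(h)=\sum_j\mu_j\nabla_tg(r_j,\bar t,h)$. If $\bar t$ maximizes $E(t)+\theta\cdot t$ on $T$, then some $h\in S(\bar t)$ satisfies*

$$
(q(h)+\theta)\cdot(t-\bar t)\le0\qquad\text{for all }t\in T_i.\tag{3.1}
$$

*Proof.* Fix $h^\circ\in S(\bar t)$. Zero lies in the convex hull of the active gradients, so Carathéodory's theorem gives the properties in (1) at $h^\circ$. Write $g_j=g(r_j,\bar t,\cdot)$. For any $h\in S(\bar t)$,

$$
E(\bar t)\ge g_j(h)\ge E(\bar t)+\nabla g_j(h^\circ)\cdot(h-h^\circ).
$$

Averaging shows that both inequalities are equalities. Thus $g_j$ touches its tangent plane at $h$, and $\nabla g_j(h)=\nabla g_j(h^\circ)$. This proves (1).

Next let $\Lambda(t,h)=\sum_j\mu_jg(r_j,t,h)$. Then $\Lambda(\bar t,\cdot)\ge E(\bar t)$, with equality on $S(\bar t)$. Given $t\in T_i$, put $t_s=\bar t+s(t-\bar t)$ and choose $h_s\in S(t_s)$. We have

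$$
\Lambda(t_s,h_s)-\Lambda(\bar t,h_s)\le E(t_s)-E(\bar t)\le-s\,\theta\cdot(t-\bar t).
$$

Divide by $s$ and let $s\downarrow0$ along a sequence on which $h_s$ converges. The limit lies in $S(\bar t)$ and satisfies (3.1) for this particular $t$.

For $h,h'\in S(\bar t)$ and $0\le\lambda\le1$, the function

$$
t\mapsto\lambda\Lambda(t,h)+(1-\lambda)\Lambda(t,h')-\Lambda(t,\lambda h+(1-\lambda)h')
$$

vanishes at $\bar t$. By (ii) it is nonnegative on a full neighbourhood of $\bar t$, so its gradient at $\bar t$ is zero. Hence $q$ is affine on $S(\bar t)$. The minimax theorem on $S(\bar t)\times T_i$ now gives one $h$ that works for all $t$. □

*Proof of Theorem 3.1.* The main task is to show that regular perturbations are dense. Since $g+P$ also satisfies (i)–(iii), it suffices to find them arbitrarily close to zero.

**Step 1: a generic linear perturbation.** The function

$$
f(\theta)=\max_{t\in T}\{E(t)+\theta\cdot t\}
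$$

is convex and definable. Wherever it is differentiable, the unique maximizer is $t(\theta)=\nabla f(\theta)$.

Choose the points and weights of Lemma 3.2(1) as definable functions of $\bar t$ alone. Write $r_j(\theta)$ for the points belonging to $t(\theta)$. Choose definably $h(\theta)\in S(t(\theta))$ satisfying (3.1), and denote the corresponding vector $q$ by $q(\theta)$. Finally, choose definably a $d\times p$ matrix $V(\theta)$ such that

$$
b(r,\theta):=\big(\nabla_tg+V(\theta)^{\mathsf T}\nabla_hg\big)(r,t(\theta),h(\theta))
$$

satisfies

$$
b(r_j(\theta),\theta)=q(\theta)\qquad(j=1,\dots,m).\tag{3.2}
$$

This linear system is solvable. Indeed, by affine independence, the only linear relations among the $m$ gradients $\nabla_hg$ are the multiples of $\mu$, and the vectors $q(\theta)-\nabla_tg$ have $\mu$-average zero.

By (D2), there are arbitrarily small $\theta_0$ near which $m$ is constant, all these maps are analytic, $t(\theta)$ stays in one $T_i$, and $Dt(\theta)$ has constant rank. Absorb $\theta_0\cdot t$ into $g$, so that $\theta_0=0$. Put $t_0=t(0)$; then $E(t_0)=v$. Each $r_j(\theta)$ is constant on the fibres of $t(\theta)$, so the rank theorem gives

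$$
|r_j(\theta)-r_j(0)|\le C|t(\theta)-t_0|.\tag{3.3}
$$

**Step 2: a smooth local rule.** Fix $K\ge1$. The map $\theta\mapsto t(\theta)+\theta/K$ has the positive definite derivative $\nabla^2f+I/K$. Hence every $t$ near $t_0$ can be written as

$$
t=t(\theta)+y,\qquad y=\theta/K,
$$

with $\theta$ an analytic function of $t$. Monotonicity of $\nabla f$ gives $(t(\theta)-t_0)\cdot y\ge0$. Thus $|y|$ and $|t(\theta)-t_0|$ are both at most $|t-t_0|$. Define the analytic rule

$$
u(t)=h(\theta)+V(\theta)y .
$$

For $t\in T_i$ near $t_0$ and $r\in X_i$, Taylor's formula gives

$$
g(r,t,u(t))\le g(r,t(\theta),h(\theta))+b(r,\theta)\cdot y+C|y|^2 .
$$

The first term is at most $E(t(\theta))\le v$. By (3.1),

$$
q(\theta)\cdot y\le-\theta\cdot y=-K|y|^2 .
$$

Let $D(r)=\min_j|r-r_j(0)|$. Since $b$ is Lipschitz in $r$, (3.2) and (3.3) yield

$$
\begin{aligned}
g(r,t,u(t))&\le v-K|y|^2+C|y|\big(D(r)+|t-t_0|\big)\\
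&\le v+\frac{C^2}{2K}\big(D(r)^2+|t-t_0|^2\big).
\end{aligned}\tag{3.4}
$$

The neighbourhood of $t_0$ depends on $K$, but $C$ does not.

**Step 3: creating a margin.** The polynomial $\pi(r)=\prod_j|r-r_j(0)|^2$ has degree at most $2d+2$. The points $r_j(0)$ are distinct, so $\pi\ge cD^2$. For an arbitrarily small $\eta>0$, replace $g$ by

$$
\tilde g=g-\eta\big(\pi(r)+|t-t_0|^2\big).
$$

The new value function is at most $v-\eta|t-t_0|^2$. It equals $v$ at $t_0$, because the constraints supplied by Lemma 3.2(1) are unchanged there. For large $K$, (3.4) gives

$$
\tilde g(r,t,u(t))\le v-\tfrac\eta2|t-t_0|^2
$$

near $t_0$. Replacing $u$ by its quadratic Taylor polynomial changes the left side by $O(|t-t_0|^3)$. The new problem is therefore regular.

**Step 4: the exceptional set.** Let $\kappa(P)$ be the supremum of those $\kappa$ for which $g+P$ is $\kappa$-regular, with $\kappa(P)=0$ if there are none. This function is definable on $\mathcal B$, and it is positive on a dense set. By (D1), the closure of its zero set has smaller dimension.

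Redefine $\kappa$ to be $1$ on its zero set and apply (D3). Let $\Sigma$ be the union of the resulting set $Y'$, the closure of the zero set, and $\partial\mathcal B$. Off $\Sigma$ we have $\kappa(P)\ge c\operatorname{dist}(P,\Sigma)^{a}$. Lemma 2.2 completes the proof, with $9a$ in place of $a$. □

### 3.2 Rates without perturbation

Now let $p=1$, and let the $T_i$ be nondegenerate intervals. Call $t_0\in T$ *obstructed* if there is no analytic germ $u$ at $t_0$ with $\varphi(t,u(t))\le v$ for all $t\in T$ near $t_0$. Applying (D2) to a selection of $S$ shows that only finitely many points are obstructed.

Put $\psi=\min\{1,(\varphi-v)_+\}$. This function is definable and Lipschitz on $T\times\mathbb R^d$. Define

$$
d_m(t_0,\ell)=\inf_{\deg u\le m}\ \max_{t\in T,\ |t-t_0|\le\ell}\psi(t,u(t)).
$$

Constant rules give $d_m=O(\ell)$, so for small $\ell$ the infimum is attained by (iii). By (D2), either $d_m\sim c\,\ell^{\beta_m}$ as $\ell\downarrow0$, or $d_m$ vanishes for small $\ell$, in which case we put $\beta_m=\infty$. The $\beta_m$ are nondecreasing in $m$. Let $\beta(t_0)=\sup_m\beta_m$. Put $\nu(t_0)=2$ at endpoints of the $T_i$, and $\nu(t_0)=1$ elsewhere.

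**Theorem 3.3.** *Assume (i)–(iii), with $p=1$ and nondegenerate intervals $T_i$.*

(1) *If no point is obstructed, then $v_n-v\le Ce^{-cn}$.*

(2) *Otherwise $v_n-v=n^{-\alpha+o(1)}$, where*

$$
\alpha=\min\{\nu(t_0)\beta(t_0):t_0\text{ is obstructed}\}\in[1,\infty).
$$

Thus intermediate rates such as $e^{-\sqrt n}$ or $n^{-\log n}$ never occur. They are excluded by the following lemma.

**Lemma 3.4.** *A point $t_0$ is obstructed if and only if $\beta(t_0)<\infty$.*

*Proof.* If an analytic germ exists, its Taylor polynomials give $\beta_m\ge m+1$. Conversely, suppose that $t_0=0$ and $\beta(0)=\infty$. We construct a germ.

**Step 1: for every $m\ge1$, some polynomial $u$ satisfies $\psi(t,u(t))=O(|t|^m)$ on $T$.**

For small $t>0$, put $F(u,t)=\max\{\psi(s,u(s)):s\in T,\ |s|=t\}$. Let $|u|$ be the coefficient norm. Call a closed definable set $Y$ of polynomials of degree at most $m$ *rich* if it has the following property for some $B$: for arbitrarily large $K$ there are $s\in(0,1/K)$ and $u\in Y$ with

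$$
|u|\le B/s,\qquad F(u,t)\le Bt^m\quad(s^K\le t\le s).\tag{3.5}
$$

The whole space is rich. Indeed, given $K$, choose $M$ with $\beta_M>Km(m+2)$, and let $w$ attain $d_M(0,\ell)$. Since $w$ is bounded on $T\cap[-\ell,\ell]$, its $k$th coefficient is $O_M(\ell^{-k})$. Let $u$ be its truncation to degree $m$. For $t\le\ell$,

$$
F(u,t)\le d_M(0,\ell)+C_M(t/\ell)^{m+1}.
$$

With $s=\ell^{m+2}$ and $\ell$ small, this gives (3.5) with $B=1$.

Take a rich set $Y$ of least dimension, with its constant $B$, and suppose that the assertion of Step 1 fails. For each $u\in Y$, definability implies that $F(u,t)>Bt^m$ on some interval $(0,\tau(u))$, and $\tau$ can be chosen definable. Let $Y'$ and $a$ be given by (D3).

If $u$ satisfies (3.5), then $\tau(u)\le s^K$. Put $x=s^{K/(a+1)}$. For large $K$ we have $|u|\le1/x$ and $\tau(u)<x^a$. Hence some $u'\in Y'$ has $|u-u'|<x$, and

$$
F(u',t)\le Bt^m+Cx\le(B+C)t^m\qquad\big(s^{K/(m(a+1))}\le t\le s\big).
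$$

Thus $Y'$ is rich, contrary to the choice of $Y$.

**Step 2: passing to an exact analytic rule.**

Consider the closed subanalytic set

$$
Z=\{(t,h,e):t\in T,\ \psi(t,h)\le e\}\subset\mathbb R^{d+2}.
$$

Its intersection $Z_0$ with $\{t=e=0\}$ is compact. We use Hironaka's rectilinearization theorem [14], followed by transformation to normal crossings [5, Theorem 4.4]. They provide finitely many maps $\sigma:M_\sigma\to\mathbb R^{d+2}$, each a finite composition of local blow-ups with smooth nowhere dense centres, with two properties.

- There are compact sets $A_\sigma\subset M_\sigma$ such that $\bigcup_\sigma\sigma(A_\sigma)$ is a neighbourhood of $Z_0$.
- On each $M_\sigma$ there is an analytic multiple $\zeta$ of $(te)\circ\sigma$ that vanishes on the boundary of $\sigma^{-1}(Z)$. At every point, in suitable centred coordinates, $\zeta$ is a monomial times a nonvanishing function.

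By compactness, the order of vanishing of $e\circ\sigma$ on $A_\sigma$ is bounded, for all $\sigma$, by some $a_*$. Fix $m$ with $2m>a_*$. By Step 1, choose $u$ with $\psi(t,u(t))=O(|t|^{2m+1})$. For every $\xi\in\mathbb R^{d+1}$, the arc

$$
\gamma(t)=(t,u(t),t^{2m})+t^{2m+1}(0,\xi)
$$

lies in $Z$ for all small $t\in T$.

The critical values of the maps $\sigma$, together with the sets $\sigma(\{\zeta=0\})$, form a null set. By Fubini's theorem, we can choose $\xi$ and $t_k\downarrow0$ so that all $\gamma(t_k)$ avoid it. Passing to a subsequence, we have $\gamma(t_k)=\sigma(z_k)$ for one $\sigma$, with $z_k\to z\in A_\sigma$.

An analytic arc that is not contained in the centre of a blow-up has an analytic lift, and the blow-up is one-to-one off its centre. We can therefore lift $\gamma$ through the factors of $\sigma$ in turn, with each lift passing through the images of the $z_k$. This gives an analytic arc $\tilde\gamma$ with $\sigma\circ\tilde\gamma=\gamma$, $\tilde\gamma(0)=z$ and $\zeta\circ\tilde\gamma\not\equiv0$.

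In a small coordinate box at $z$, both $t\circ\sigma$ and $e\circ\sigma$ are monomials times nonvanishing functions. The first has order one along $\tilde\gamma$. Its monomial is therefore a single coordinate $x_1$, which has order one along $\tilde\gamma$. The second has order $2m>a_*$ along $\tilde\gamma$, so its monomial must contain another coordinate $x_2$.

Replace the coordinate $x_2$ of $\tilde\gamma$ by zero. For small nonzero $t\in T$, the point $\tilde\gamma(t)$ lies in a component of the box minus $\{\zeta=0\}$, and this component is contained in $\sigma^{-1}(Z)$. The modified point lies in its closure, hence also in $\sigma^{-1}(Z)$.

The modified arc projects to an analytic arc $(\tilde t(t),\tilde u(t),0)$ with $\tilde t(t)=t+O(t^2)$. The germ $\tilde u\circ\tilde t^{-1}$ shows that $0$ is not obstructed. □

We also need to assemble local rules into a polynomial.

**Lemma 3.5.** *Rescale one interval $T_i$ to $[-1,1]$. Let $0<\lambda\le1$ and $0\le\delta\le1$. Suppose that every real number is the centre of a complex disc of radius $\lambda$ carrying a holomorphic function $w$ with $|w|\le B$, such that $w(\vartheta)$ is real and $\varphi(\cos\vartheta,w(\vartheta))\le v+\delta$ for real $\vartheta$ in the disc.*

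*If $k\ge1$ and $B\lambda^{-1}2^{-k}\le1$, then some polynomial $H$ of degree at most $27k/\lambda$ satisfies*

$$
\varphi(t,H(t))\le v+\delta+CB\lambda^{-1}2^{-k}\qquad(t\in T_i).
$$

*Proof.* Let $M=\lceil8\pi/\lambda\rceil$, and take the nodes $\vartheta_j=2\pi j/(kM)$, $1\le j\le kM$, with their functions $w_j$. Expand $w_j(\vartheta_j+\arcsin x)$ to degree $k$ in $x$, and substitute $x=\sin(\vartheta-\vartheta_j)$. This gives a trigonometric polynomial $W_j$ of degree at most $k$.

Put $y_j=4|\vartheta-\vartheta_j|/\lambda$, with distance taken modulo $2\pi$. Cauchy's estimates on $|x|\le\lambda/2$ give

$$
|W_j-w_j|\le B2^{-k}\quad(y_j\le1),\qquad |W_j|\le2By_j^k\quad(y_j\ge1).
$$

The kernel

$$
J(s)=\left(\frac{\sin(Ms/2)}{M\sin(s/2)}\right)^{2k}
$$

has degree $k(M-1)<kM$. Hence $\sum_jJ(\vartheta-\vartheta_j)$ is a constant $J_*\ge1$. Also $J(\vartheta-\vartheta_j)\le(2y_j)^{-2k}$.

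It follows that $J_*^{-1}\sum_jJ(\vartheta-\vartheta_j)W_j(\vartheta)$ has degree at most $kM$. It lies within $B2^{-k}+3BkM4^{-k}$ of a convex combination of those $w_j(\vartheta)$ with $y_j\le1$. Its even part is a polynomial in $\cos\vartheta$, and convexity gives the required bound. □

Polynomials on different intervals can be joined as follows.

**(J)** Given uniformly bounded polynomials of degree at most $n$ on finitely many fixed disjoint compact intervals, one polynomial of degree at most $Cn$ approximates each of them, on its own interval, within $C2^{-n}$.

Indeed, each given polynomial is at most $C^n$ on the union. Multiply it by an exponentially accurate polynomial approximation to the indicator of its interval, and add the products. Both estimates are the Bernstein–Walsh theorems [18].

*Proof of Theorem 3.3.* If no point is obstructed, compactness gives the hypothesis of Lemma 3.5 with $\delta=0$ and fixed $\lambda,B$. Taking $k$ proportional to $n$ and using (J) proves (1).

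Next we prove the upper bound in (2). Choose a definable selection $h_*(t)\in S(t)$. Let $\Gamma$ be a finite set containing the endpoints and all points where $h_*$ is not analytic. On each rescaled interval, write $t=\cos\vartheta$. Fix $m$, and let $\lambda$ be small.

At distance at least $\lambda$ from the preimage of $\Gamma$, the function $h_*(\cos\vartheta)$ extends holomorphically to discs of radius $\lambda/2$, with a uniform bound. This follows from its convergent Puiseux expansions.

Within distance $\lambda$ of a preimage of $t_0\in\Gamma$, use $u(\cos\vartheta)$ instead, where $u$ attains $d_m(t_0,C\lambda^{\nu(t_0)})$ for a sufficiently large $C$. By equivalence of norms on polynomials of degree $m$, this function is bounded by $C_m$ on the corresponding disc of radius $\lambda/2$.

Apply Lemma 3.5 and (J) with $k=\lceil A\log_2n\rceil$ and $\lambda=C'k/n$, where $A>1$ is arbitrary. We obtain

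$$
v_n-v\le\max_{t_0\in\Gamma}d_m\big(t_0,C\lambda^{\nu(t_0)}\big)+O(n^{1-A}).
$$

Since $m$ and $A$ are arbitrary, Lemma 3.4 gives $v_n-v\le n^{-\alpha+o(1)}$.

Finally we prove the lower bound. Let $t_0$ be obstructed, so that $\beta=\beta(t_0)<\infty$, and write $\nu=\nu(t_0)$. Optimal polynomials for $(P_n)$ are uniformly bounded on $T$. By the Bernstein–Walsh inequality, they are uniformly bounded on the complex discs $|t-t_0|\le n^{-\nu}$.

On the smaller disc of radius $\ell=n^{-\nu-\varepsilon}$, their Taylor polynomials of degree $m$ have error $O(n^{-\varepsilon m})$. Hence

$$
c_m n^{-(\nu+\varepsilon)\beta}\le d_m(t_0,\ell)\le v_n-v+Cn^{-\varepsilon m}.
$$

Choose $m$ with $\varepsilon m>(\nu+\varepsilon)\beta$. As $\varepsilon>0$ is arbitrary, $v_n-v\ge n^{-\nu\beta-o(1)}$. This proves (2), and $\alpha\ge1$ follows from Proposition 2.1. □

## 4 Sparse Beamformer Design

### 4.1 Formulation

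Consider $N$ microphones, each followed by a real filter of odd length $L=2n+1$. After removing the bulk delay $n$, the filter responses are

$$
H_k(\omega)=\sum_{l=-n}^nw_{kl}e^{-\mathrm il\omega},\qquad k=1,\dots,N.
$$

The design region is $\bigcup_iX_i\times I_i$. The $X_i$ are compact subanalytic source regions, and the $I_i\subset[0,\pi]$ are finitely many disjoint nondegenerate closed intervals. One $X_i$ may contain both a spatial passband and a spatial stopband.

Let $a(r,\omega)\in\mathbb C^N$ be the array response and $G(r,\omega)$ the desired response. Call $I_i$ a *pure stopband* if $G=0$ on $X_i\times I_i$, and *active* otherwise. We assume that:

- the active bands lie in $(0,\pi)$;
- $a$ is real analytic near $X_i\times[0,\pi]$, and $G$ is real analytic near $X_i\times I_i$;
- for each $\omega\in(0,\pi)$, the components of $a(\cdot,\omega)$ are linearly independent on each $X_i$.

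The near-field model of [12] is

$$
a_k(r,\omega)=|r-r_k|^{-1}\exp(-\mathrm i\omega f_s|r-r_k|/c_0),
$$

where the microphones $r_k$ lie outside the source regions, $f_s$ is the sampling rate and $c_0$ is the speed of sound.

In this model, independence holds if $X_i$ contains a segment of a line that misses the microphones and on which their distance functions are distinct. Indeed, these functions have the form $((x-x_k)^2+y_k^2)^{1/2}$ with $y_k>0$. The continuation of $a_k$ is unbounded at $x_k+\mathrm iy_k$, where the other components are regular.

For a positive analytic tolerance $\rho(r,\omega)$, define

$$
\mathcal E_L=\min_w\max_{r,\omega}\frac{|a^{\mathsf T}H-G|}{\sqrt\rho},\qquad
\mathcal E(\omega)=\min_{H\in\mathbb C^N}\max_r\frac{|a^{\mathsf T}H-G|}{\sqrt\rho},\qquad
\mathcal E_\infty=\max_\omega\mathcal E(\omega).
$$

The choice $\rho=1$ gives the minimax problem (4.3) of [12]. We assume $\mathcal E_\infty>0$, which means that the array cannot realize the desired response exactly.

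Let $\mathcal R$ be the open cone of functions

$$
\rho(r,\omega)=\rho_1(r)+\theta\cos\omega+\theta'\cos^2\omega,\qquad\deg\rho_1\le4N+2,
$$

that are positive on the design region. It contains $\rho=1$.

### 4.2 Attainment of the performance limit

**Theorem 4.1.** *Under the assumptions of Section 4.1, the following hold for odd $L$.*

(1) *For every $\rho$, we have $0\le\mathcal E_L-\mathcal E_\infty\le C/L$. This gap is either $O(e^{-cL})$ or $L^{-\alpha+o(1)}$ with $1\le\alpha<\infty$.*

(2) *For every $\rho$ in an open dense subset of $\mathcal R$ of full measure, there is $L_0$ such that $\mathcal E_L=\mathcal E_\infty$ for all $L\ge L_0$.*

(3) *The same conclusion holds for any $\rho$, including $\rho=1$, if the only maximizer of $\mathcal E(\omega)$ is a band edge at which the one-sided derivative is nonzero.*

(4) *In cases (2) and (3), $L_0$ can be chosen so that, for every $L\ge L_0$, some optimal design has at most $NL_0$ nonzero coefficients and the optimal set in $\mathbb R^{NL}$ has dimension at least $N(L-4)$.*

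*Proof.* Put $t=\cos\omega$ and write

$$
H(\omega)=A(t)+\mathrm i\sin\omega\,B(t),
$$

where $A$ and $B$ are real vector polynomials of degrees at most $n$ and $n-1$. On the active bands, $g=|a^{\mathsf T}H-G|^2/\rho$ satisfies (i)–(iii), with $h=(A,B)$, $d=2N$ and $v=\mathcal E_\infty^2$.

If the pure stopbands are omitted, the optimal squared error lies between $v_n$ and $v_{n-1}$. By (J), with the zero polynomial on the pure stopbands, restoring them costs a constant factor in degree and an exponentially small error. Since $\mathcal E_\infty>0$, Proposition 2.1 and Theorem 3.3 give (1).

For (2), put $g_0=|a^{\mathsf T}H-G|^2$. To $\rho\in\mathcal R$ associate $\lambda=\mathcal E_\infty(\rho)^2$ and $P_\rho=\lambda(1-\rho)\in\mathcal P$. Then

$$
g_0+P_\rho-\lambda=\rho\,(g-\lambda),
$$

so the limiting value for the data $g_0+P_\rho$ is $\lambda$. Thus $P_\rho$ determines $\lambda$, and hence $\rho$. The map $\rho\mapsto P_\rho$ is therefore injective, and it is bounded and definable on each closed ball in $\mathcal R$.

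By Theorem 3.1 and (D1), the data $g_0+P_\rho$ are regular for $\rho$ in an open dense set of full measure. For such $\rho$, Lemma 2.2 gives a finite filter bank $H^\circ$ and a worst frequency $\omega_0$ with

$$
|a^{\mathsf T}H^\circ-G|^2/\rho\le\mathcal E_\infty^2-c\,Q(\omega),\qquad Q(\omega)=(\cos\omega-\cos\omega_0)^2,\tag{4.1}
$$

on the active bands. In case (3), the same inequality follows from Lemmas 2.3 and 2.2.

By Weierstrass' theorem, there is a real filter bank $R$ that is arbitrarily small on the active bands and arbitrarily close to $-H^\circ/Q$ on the pure stopbands. Then $H^\circ+QR$ satisfies (4.1) on the whole design region, with a smaller $c$. Let $L_0\ge5$ bound its length. This proves (2), (3) and the first assertion of (4).

Adding $QR'$ preserves optimality for every sufficiently small filter bank $R'$ of length $L-4$. This gives the dimension bound. □

Part (4) also shows that the lack of strict convexity addressed in [12] is substantial. For long filters, the optimal set typically has codimension at most $4N$.

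The length $L_0$ may be large when a transition band is narrow. Even then, few coefficients are needed.

**Theorem 4.2.** *In the setting of Section 4.1, consider one active region $X_1\times[\omega_1,\omega_2]$ and one pure stopband $X_2\times[\omega_2+\Delta,\pi]$. Keep all data other than $\Delta$ fixed, with $\rho$ positive and analytic on $X_2\times[\omega_2,\pi]$. Suppose that (4.1) holds on the active region with $\omega_0\in[\omega_1,\omega_2)$. Then, for small $\Delta$:*

(1) *Some design of length $O(1/\Delta)$, with $O(\log^3(1/\Delta))$ nonzero coefficients, has error exactly $\mathcal E_\infty$.*

(2) *If no vector in $\mathbb C^N$ meets both the active and the stopband specification at frequency $\omega_2$ with error at most $\mathcal E_\infty$, then every design with error $\mathcal E_\infty$ has length at least $c/\Delta$.*

*Proof.* Let $R^\circ$ be the even periodic function equal to $0$ on $[0,\omega_2+\Delta/2)$ and to $1/Q$ on $[\omega_2+\Delta/2,\pi]$. Its variation and its Lipschitz constants on these pieces are bounded independently of $\Delta$.

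Fix a small $\eta>0$. A Fejér mean of order $n=O_\eta(1/\Delta)$ approximates $R^\circ$ within $\eta$ on both bands. The absolute values of its cosine coefficients have sum $s=O(\log n)$.

We sparsify this mean by Maurey's sampling method [17]; see [7] for related trigonometric estimates. Write it as the expectation of a random function $\pm s\cos l\omega$, and average $k$ independent copies. Apply Hoeffding's inequality on a grid of $O(n)$ points, followed by Bernstein's inequality. Some $k=O(\eta^{-2}s^2\log n)$ then gives a $k$-term polynomial $R$ with $|R-R^\circ|\le2\eta$ on both bands.

Put $H=(1-QR)H^\circ$. On the active band, $|H-H^\circ|\le C\eta Q$, which is absorbed by (4.1). On the stopband, $|H|\le C\eta$. Since $Q$ and $H^\circ$ have fixed lengths, (1) follows.

For (2), suppose that designs with error $\mathcal E_\infty$ exist along a sequence with $L\Delta\to0$. Fix $\omega_3\in(\omega_2,\pi)$, and let $M=\max_{[\omega_1,\omega_3]}|H|$. By linear independence, $H$ is uniformly bounded on this interval outside the transition band. Inside that band, Bernstein's inequality for $A$ and $B$ gives $|H'|\le CLM$.

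Thus $M\le C+CL\Delta M$, so $M$ is bounded and $H(\omega_2+\Delta)-H(\omega_2)\to0$. A limit point of $H(\omega_2)$ meets both specifications, a contradiction. □

## 5 Examples

Both examples have $\rho=1$, four source points, and the single band $|t|\le1/4$, where $t=\cos\omega$.

The first example shows that the general bound $C/L$ is sharp. Take $N=2$, with array responses

$$
(1,0),\quad(1,0),\quad(1,-t),\quad(0,1)
$$

and desired responses $1+t,\ 1-t,\ -1,\ 0$. The error at $t=0$ is at least one, and $H=(|t|,\operatorname{sign}t)$ has error at most one everywhere. Thus $\mathcal E_\infty=1$.

An error of at most $1+\delta$ forces

$$
t\operatorname{Re}H_2\ge|t|-2\delta,\qquad|H_2|\le1+\delta .
$$

For small $\delta>0$, the function $\operatorname{Re}H_2$ must therefore increase by at least one between $t=-4\delta$ and $t=4\delta$. Bernstein's inequality gives $\delta\ge c/L$.

The second example shows that arbitrarily large finite exponents occur, even in the near-field model. Take one microphone, and place the four sources at unit distance from it. For an odd integer $k\ge1$, prescribe the four values of $G/a$ to be

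$$
\pm\sqrt{1-4t^{2k}},\qquad\mathrm i(1\pm t^k).
$$

The choice $H=\mathrm i|t|^k$ and the values $\pm1$ at $t=0$ show that $\mathcal E_\infty=1$. Only $t=0$ can be obstructed.

On $|t|\le\ell$, the constant rule $(A,B)=(0,2\ell^k)$ has squared error $1+O(\ell^{2k})$. Conversely, a squared error of at most $1+\delta$ implies

$$
|t|^k-\delta\le\operatorname{Im}H\le2|t|^k+\sqrt\delta .
$$

Suppose that rules of a fixed degree achieved $\delta=o(\ell^{2k})$. Then $\ell^{-k}B(\ell s)$ would have a subsequence converging to a polynomial between $|s|^k$ and $2|s|^k$ on $[-1,1]$. No such polynomial exists for odd $k$. Hence $\beta(0)=2k$, and

$$
\mathcal E_L-\mathcal E_\infty=L^{-2k+o(1)}.
$$

In particular, genericity cannot be removed from Theorems 3.1 and 4.1(2).

## 6 Conclusions

Under assumptions (i)–(iii), polynomial rules are generically exact at a finite degree. With one parameter, every such problem has either an exponential bound or a power law for its gap, and a local analytic criterion decides which. For the beamformers of Section 4, this gives an exact plateau for almost every weight in $\mathcal R$.

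The results have three limitations. Genericity is with respect to the weight, and we have not proved it with respect to the microphone positions alone. The constants in the degree bound are not explicit. Finally, we prove that sparse optimal designs exist, but not that successive thinning finds them.
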